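# Total instability of semistatic indifference prices for a class of non-exponential utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semistatic utility indifference prices lie between the model-free bounds of martingale transport. We ask whether this inclusion can be sharpened in a way that survives small errors in the call prices. We consider at least two dates, a utility $U$ on $\mathbb R$ that is bounded above, and a compact convex set of priors whose densities are locally bounded above and away from zero, under the moment and finite-divergence conditions of the known duality. If $U$ has no finite positive exponential rate at $-\infty$, the answer is no. Given any calibrated martingale measure $Q$, an arbitrarily small uniform change of the call prices brings both the buyer's and the seller's price of a continuous claim of linear growth arbitrarily close to its $Q$-expectation. Among $C^2$ utilities whose absolute risk aversion is monotone and does not vanish at $+\infty$, this instability occurs exactly when $\sup U-U$ is not comparable to a sum of two exponentials. In these unstable cases, for Baire-generic marginals, the prices computed from finitely many strikes accumulate at every point of the model-free interval as the strike grid is refined.

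## 1 Introduction

What follows has an analytic half and a financial half. The analytic half deals with the function
$$\psi(v):=U^{-1}(-e^{-v}),\qquad v\in\mathbb R,\tag{1.1}$$
where $U$ is a utility on $\mathbb R$, bounded above and normalised by $U(+\infty)=0$. In a state of probability proportional to $e^v$, the wealth $\psi(v)$ holds that state's contribution to expected utility at a fixed level.

In Section 2 we study arrays $\psi(v_1(t_1)+\dots+v_N(t_N))$, where $t_i$ runs through level $i$ of a finite tree. For exponential $U$, such an array is a sum of functions of one variable. For many other utilities, the $v_i$ can be chosen so that the array is close to such a sum on the branches of the tree and far below it elsewhere. We call these utilities ***separating***. By Theorem 2.2, they include every $U$ such that
$$x^{-1}\log|U(-x)|\ \text{ has no limit in }(0,\infty)\text{ as }x\to\infty.\tag{1.2}$$

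The financial half concerns a question raised by Owari [13]. Suppose that all vanilla options at $N$ dates are traded, at prices given by marginals $\mu=(\mu_i)_{i\le N}$, and let $\mathcal M_\mu$ be the set of martingale laws with these marginals. Owari proves a duality for robust utility maximisation with a general $U$ and a set $\mathcal P$ of priors. He deduces that the indifference prices of a claim $\Psi$ satisfy
$$[p^{\rm buy}_\mu(\Psi),\,p^{\rm sell}_\mu(\Psi)]\subset\Big[\min_{Q\in\mathcal M_\mu}\mathbb E_Q[\Psi],\ \max_{Q\in\mathcal M_\mu}\mathbb E_Q[\Psi]\Big].\tag{1.3}$$
His aim is to narrow the model-free interval on the right, and he leaves open how much is gained and how $\mathcal P$ should be chosen.

Section 3 shows that, for separating utilities, no gain is stable in $\mu$. We assume the hypotheses of [13], $N\ge2$, and local two-sided bounds on the densities of the priors. We prove three results.

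1. If $U$ is separating, every $Q\in\mathcal M_\mu$ admits marginals $\mu^n\to\mu$ along which both prices of every continuous claim of linear growth tend to its $Q$-expectation. Finitely many call quotes, with strikes below the top of the support of $\mu_1$, can be kept exactly fixed (Theorem 3.2).
2. If $U$ is separating and $\mu$ is Baire-generic, the same limits occur along subsequences when $\mu$ is held fixed and more strikes are listed (Theorem 3.5).
3. The first conclusion fails if $-U$ is comparable to a sum of two exponentials (Theorem 3.7). These are the only exceptions among $C^2$ utilities whose risk aversion is monotone and does not vanish at $+\infty$ (Corollary 3.8).

The perturbed marginals are concentrated on short intervals indexed by the nodes of a tree that approximates $Q$. Their lengths hardly affect call prices, but they determine the prior probabilities of the paths. Suitable lengths make the investor nearly indifferent to paths that leave the tree. On the remaining paths $S_N$ reveals the history, so every claim is almost a vanilla option.

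**Related literature.** The bounds in (1.3) are those of [5]. For two marginals on the line they are continuous in $\mu$ [1, 17]. The instability results of [8] for martingale transport and of [4] for stretched Brownian motion require dimension at least two, whereas we have one asset. Semistatic exponential utility is studied in [2, 12].

The closest stability results point in the opposite direction to ours. Entropic couplings with a continuous cost are stable under weak convergence of the marginals, even when the transport problem has infinite value [10]. Stability extends to other divergences when the reference measure is the product of the marginals [3]; here the reference measures are fixed. For a fixed finite list of options, Siorpaes [15] proves continuous dependence of the investment problem on their prices. Perturbations of the stock dynamics are treated in [11, 16], and [16] contains an example of non-convergent indifference prices. The exponential rate in (1.2) also governs the prices of large positions [14]. We know of no earlier result in which indifference prices sweep out the whole model-free interval under small changes of the marginals.

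We borrow three familiar devices: storing information in the fine position of a random variable (see e.g. [7]), splitting a martingale transport problem at a barrier [6], and comparing an optimiser with rearrangements that preserve marginals and barycentres [6].

## 2 Separating Utility Functions

### 2.1 Preliminaries

Throughout, $N\ge2$, and $U:\mathbb R\to\mathbb R$ is strictly concave and differentiable, with $U'(-\infty)=\infty$ and $U(+\infty)=0$. The loss function $\ell:=-U$ is positive, convex and decreasing. The function $\psi$ in (1.1) is an increasing homeomorphism of $\mathbb R$, and $\ell(\psi(v))=e^{-v}$.

We call $U$ ***bi-exponential*** if $\ell(x)/(e^{-\alpha_1x}+e^{-\alpha_2x})$ is bounded above and away from zero on $\mathbb R$ for some $\alpha_1,\alpha_2>0$, possibly equal. Equivalently,
$$\psi(v)=\max(v/\alpha_1,\,v/\alpha_2)+O(1).\tag{2.1}$$
This holds whenever $\ell$ is a finite positive combination of decreasing exponentials.

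**Trees.** A tree is finite and rooted, with levels $T_0=\{o\},T_1,\dots,T_N$ and all leaves in $T_N$. We write $n^{(i)}$ for the ancestor at level $i$ of a leaf $n$, and put $\mathbf T:=T_1\times\dots\times T_N$. A tuple $t\in\mathbf T$ is a *branch* if $t_i=t_N^{(i)}$ for all $i<N$. A function on $\mathbf T$ is *additive* if it has the form $t\mapsto\sum_i a_i(t_i)$.

**Definition 2.1.** $U$ is *separating* if, for every tree and every $M\ge1$, there are additive functions $v,a$ and a number $w\ge1$ such that
$$a(t)\le\psi(v(t))\quad\text{and}\quad\psi(v(t)+M)\le a(t)+w\qquad\text{if $t$ is a branch},\tag{2.2}$$
$$\psi(v(t)+M)\le a(t)-Mw\qquad\text{otherwise}.\tag{2.3}$$

### 2.2 A Separation Result

**Theorem 2.2.** *$U$ is separating in each of the following cases.*

1. *Condition (1.2) holds.*
2. *$U$ is $C^2$, its absolute risk aversion $\alpha_U:=-U''/U'$ is monotone with $\alpha_U(+\infty)>0$, and $U$ is not bi-exponential.*

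We use two constructions. The first exploits a concave corner of $\psi$.

**Lemma 2.3.** *Suppose that for all $M,L\ge1$ there are $v_0,s,b\in\mathbb R$ and $w\ge1$ with*
$$\psi(v_0+M)\le\psi(v_0)+w,\qquad \psi(v_0+sk+M)\le\psi(v_0)+bk-Mw$$
*for all integers $k$ with $0<|k|\le L$. Then $U$ is separating.*

*Proof.* Identify the nodes with $1,\dots,B$, and put $k(t):=\sum_{i<N}B^i(t_N^{(i)}-t_i)$. This function is additive. Since $|t_N^{(i)}-t_i|<B$, it vanishes exactly on the branches. Take $L\ge\max|k|$, $v:=v_0+sk$ and $a:=\psi(v_0)+bk$. ∎

The second exploits a slow drift away from a straight line.

**Lemma 2.4.** *Suppose that for some $\sigma\in\{-1,1\}$ and $\beta\ge0$, the function $\phi(r):=\beta\sigma r-\psi(\sigma r)$, $r\ge0$, is nondecreasing, unbounded and $o(r)$ at infinity. Then $U$ is separating.*

*Proof.* Number the nodes $1,\dots,B$ in depth-first order, so that each node is immediately followed by all its descendants. Put $w:=2+\beta M$ and $b:=(M+1)w$.

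Since $\phi(r)=o(r)$, each $L>0$ admits arbitrarily large $r$ with $\phi(r+L)-\phi(r-L)\le1$. We can therefore choose $M\le r_1<\dots<r_B$ successively so that

- $\phi$ varies by at most $1$ on $[r_n-M,\ r_1+\dots+r_n+M]$;
- $\phi(r_n)\ge\phi(r_{n-1})+b(1+NB)$ for $n\ge2$.

Define additive functions
$$k(t):=\sum_{i<N}(t_N^{(i)}-t_i),\qquad v(t):=\sigma\sum_{i\le N}r_{t_i},\qquad a(t):=\beta v(t)-\phi(r_{t_N})-1+bk(t).$$
Fix $t$, and put $n:=\max_it_i$ and $d:=\phi(r_n)-\phi(r_{t_N})+bk(t)$. The first property of $r_n$ gives
$$\psi(v(t))\ge a(t)-d,\qquad\psi(v(t)+M)\le a(t)+w-d.$$
On a branch $d=0$, which proves (2.2).

Suppose that $t$ is not a branch. If $n>t_N$, the second property gives $d\ge b$. If $n=t_N$, then $t_i\le t_N^{(i)}$ for every $i<N$, because any later node of level $i$ comes after $t_N$. Hence $k(t)\ge1$, and again $d\ge b$. This proves (2.3). ∎

### 2.3 Proof of Theorem 2.2

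*Case 1.* Condition (1.2) says that $\psi(v)/v$ has no limit in $(0,\infty)$ as $v\to-\infty$. If the ratio tends to $0$, Lemma 2.4 applies with $\sigma=-1$ and $\beta=0$.

Otherwise put $h(v):=v+\sqrt{-v}$ for $v\le-1$, so that $0<h'<1$ and $h''(v)=-|v|^{-3/2}/4$. We claim that there are $c\in(0,\frac12]$ and $\beta_0>0$, and arbitrarily negative $v_0$, such that for some $\beta\ge\beta_0$
$$v_0\text{ maximises }\psi-\beta h\text{ on }\{v:|v-v_0|\le c|v_0|\}.\tag{2.4}$$

If the ratio tends to $\infty$, then $\psi-\beta h$ attains its maximum on $(-\infty,-1]$ for every $\beta\ge1$. As $h$ is strictly increasing, the maximisers tend to $-\infty$ when $\beta\to\infty$. This gives (2.4).

If the ratio has no limit in $[0,\infty]$, choose $\beta>0$ and $g>1$ such that $\beta$ and $g\beta$ lie strictly between its lower and upper limits. Then $\psi-\beta h$ is positive at arbitrarily negative points. There are also arbitrarily negative $z$ with $\psi(z)<g\beta z$. For such $z$ and $v\in[gz,z]$,
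$$\psi(v)\le\psi(z)<g\beta z\le\beta h(v).$$
Take two such points $z'<z$ with a point of positivity between them. A maximiser $v_0$ of $\psi-\beta h$ on $[gz',z]$ satisfies $z'<v_0<gz$. This interval therefore contains $[gv_0,v_0/g]$, and (2.4) follows.

By (2.4) and Taylor's formula,
$$\psi(v_0+z)\le\psi(v_0)+\beta h'(v_0)z-\frac{\beta z^2}{8(2|v_0|)^{3/2}},\qquad|z|\le c|v_0|.$$
Given $M,L$, put
$$s:=\frac{c|v_0|}{2L},\qquad b:=\beta h'(v_0)s,\qquad w:=\beta(M+1/\beta_0),$$
with $|v_0|$ so large that $s\ge2M$. The choice $z=M$ gives the first inequality of Lemma 2.3. For $z=sk+M$ with $0<|k|\le L$, we have $s/2\le|z|\le c|v_0|$. Thus
$$\psi(v_0+sk+M)\le\psi(v_0)+bk+\beta\big(M-c'\sqrt{|v_0|}\big),$$
where $c'>0$ depends only on $c$ and $L$. For large $|v_0|$ this is the second inequality.

*Case 2.* At $x=\psi(v)$,
$$\psi'(v)=\frac{\ell(x)}{U'(x)}=\int_0^\infty\exp\Big(-\int_x^{x+z}\alpha_U\Big)\,dz.$$
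Hence $\psi'$ is monotone. Its limits $\beta_\pm:=\psi'(\pm\infty)$ satisfy $\beta_+<\infty$, and by Case 1 we may assume $0<\beta_-<\infty$.

If $\beta_+<\beta_-$, apply Lemma 2.3 with $v_0=0$, $w=\max(1,\psi(M)-\psi(0))$ and $b=s(\beta_++\beta_-)/2$. Indeed, $\psi(sk+M)-bk\to-\infty$ as $s\to\infty$ for each $k\ne0$.

Otherwise $\psi$ is convex, and the two functions $r\mapsto\pm\beta_\pm r-\psi(\pm r)$ are nondecreasing and $o(r)$. If both were bounded, (2.1) would hold. So Lemma 2.4 applies to one of them. ∎

## 3 Instability of Semistatic Indifference Prices

Let $D$ be $\mathbb R$ or $(0,\infty)$. Let $S$ be the coordinate process on $\mathbb R^N$, with $S_0=s_0\in D$. Denote by $\mathfrak M$ the set of families $\mu=(\mu_i)_{i\le N}$ of laws on $\overline D$ with $\mathcal M_\mu\ne\emptyset$. It is a complete metric space under $W(\mu,\nu):=\sum_iW_1(\mu_i,\nu_i)$, where $W_1$ is the Wasserstein distance. The call prices of $\mu$ and $\nu$ differ by at most $W(\mu,\nu)$, uniformly in the strike. On $\mathbb R^N$ we use the $\ell^1$ norm.

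The following assumption is in force from now on.

**Assumption 3.1.** $\mathcal P$ is a nonempty, convex, weakly compact set of probability measures carried by $D^N$, and
$$\lim_{n\to\infty}\sup_{P\in\mathcal P}\mathbb E_P\big[\ell(-\alpha|S_i|)1_{\{|S_i|>n\}}\big]=0\qquad(\alpha>0,\ i\le N).\tag{3.1}$$
Moreover, each compact subset of $D^N$ admits $\Lambda\ge1$ such that, on that subset,
$$\Lambda^{-1}\,\mathrm{Leb}\le P\le\Lambda\,\mathrm{Leb}\qquad(P\in\mathcal P).\tag{3.2}$$

Condition (3.1) is the moment condition of [13], with the sign used in its proofs.

A *claim* is a continuous function $\Psi:\mathbb R^N\to\mathbb R$ of linear growth. Its value function is
$$u^\mu_\Psi(x):=\sup_{H,f}\ \inf_{P\in\mathcal P}\mathbb E_P\Big[U\Big(x+\sum_iH_i(S_i-S_{i-1})+\sum_i\big(f_i(S_i)-\mu_i(f_i)\big)-\Psi\Big)\Big],$$
where $f_i\in C_b(\mathbb R)$ and $H_i$ is a bounded continuous function of $S_1,\dots,S_{i-1}$. The indifference prices are
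$$p^{\rm sell}_\mu(\Psi):=\inf\{x:u^\mu_\Psi(x)\ge u^\mu_0(0)\},\qquad p^{\rm buy}_\mu(\Psi):=-p^{\rm sell}_\mu(-\Psi).$$
For a fixed strategy, (3.1) makes the inner infimum finite and concave in $x$, hence continuous. Therefore $\mu\mapsto u^\mu_\Psi(x)$ is lower semicontinuous.

The conjugate $V(y):=\sup_x(U(x)-xy)$ is continuous on $[0,\infty)$, with $V(0)=0$. For a finite positive measure $\pi$, put $J(\pi|P):=\mathbb E_P[V(d\pi/dP)]$ if $\pi\ll P$, and $J(\pi|P):=\infty$ otherwise. The functional $J(\pi):=\inf_{P\in\mathcal P}J(\pi|P)$ is convex.

We call $\mu$ ***viable*** if $J(\lambda Q)<\infty$ for some $\lambda>0$ and $Q\in\mathcal M_\mu$. Viable marginals have densities on $D$. We call a martingale law *regular* if it has a bounded density with compact support in $D^N$. For regular $Q$, (3.2) gives $J(\lambda Q)<\infty$ for every $\lambda>0$.

We use the following results of [13, Theorem 3.1, Corollaries 3.2 and 3.6]. For viable $\mu$ and any claim $\Psi$,
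$$u^\mu_\Psi(x)=\min_{\lambda>0,\,Q\in\mathcal M_\mu}\big(J(\lambda Q)+\lambda x-\lambda\mathbb E_Q[\Psi]\big),\tag{3.3}$$
$$p^{\rm sell}_\mu(\Psi)=\sup_{\lambda>0,\,Q\in\mathcal M_\mu}\Big(\mathbb E_Q[\Psi]-\frac{J(\lambda Q)-u_0^\mu(0)}{\lambda}\Big),\tag{3.4}$$
and (1.3) holds. The value $u^\mu_\Psi(x)$ is unchanged if the $f_i$ range over finite linear combinations of calls instead. Note that $u^\mu_\Psi$ is strictly increasing, because the minimum in (3.3) is attained.

Our main result is the following.

**Theorem 3.2 (Total instability).** *Let $U$ be separating, $\mu$ viable and $Q\in\mathcal M_\mu$. Let $\mathcal K\subset D$ be finite, possibly empty, with $\mu_1((K,\infty))>0$ for all $K\in\mathcal K$. Then there are viable $\mu^n\to\mu$, with the same call prices as $\mu$ at every maturity and every strike in $\mathcal K$, such that*
$$\lim_np^{\rm buy}_{\mu^n}(\Psi)=\lim_np^{\rm sell}_{\mu^n}(\Psi)=\mathbb E_Q[\Psi]\quad\text{for every claim }\Psi.\tag{3.5}$$
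*One can take $\mu^n=(1-\eta_n)\nu^n+\eta_n\mu$, where $0<\eta_n<1$ and the $\nu_i^n$ are the marginals of a regular martingale law and have smooth densities.*

In particular, if $\mathcal M_\mu$ contains a measure equivalent to the priors, so does each $\mathcal M_{\mu^n}$. The perturbation creates no arbitrage.

**Corollary 3.3 (The model-free interval is the envelope).** *Let $U,\mu,\mathcal K$ be as in Theorem 3.2, and let $\Psi$ be a claim. The set of limits of $p^{\rm sell}_{\mu^n}(\Psi)$ along viable sequences $\mu^n\to\mu$ is exactly the right-hand side of (1.3). The same holds for $p^{\rm buy}$. Both statements remain true if the call prices at $\mathcal K$ are held fixed.*

*Proof.* Since $\mathcal M_\mu$ is convex, Theorem 3.2 yields every point of the interval. Conversely, by (1.3), either price at $\mu^n$ equals $\mathbb E_{Q_n}[\Psi]$ for some $Q_n\in\mathcal M_{\mu^n}$. The coordinates are uniformly integrable under $(Q_n)$, so a subsequence converges in $W_1$ to an element of $\mathcal M_\mu$. ∎

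Thus an upper bound for the indifference prices that is upper semicontinuous in $\mu$ is never smaller than the model-free upper bound. This is so for every $\mathcal P$ satisfying Assumption 3.1.

**Example 3.4.** Consider random walks with conditionally Gaussian increments, whose predictable means and standard deviations lie in fixed compact subsets of $\mathbb R$ and $(0,\infty)$.

(a) Let $\mathcal P$ be the closed convex hull of their laws, and let
$$U(x)=-\int_1^{1+\varepsilon}e^{-\alpha x}\,d\alpha.$$
The risk aversion is decreasing and lies in $(1,1+\varepsilon)$. Since $\ell(x)\sim e^{-x}/x$ at $+\infty$, this utility is not bi-exponential. Theorem 3.2 therefore applies, however small $\varepsilon>0$ is.

(b) Let $\mathcal P$ be the closed convex hull of the laws of their exponentials, with $D=(0,\infty)$. A single Black–Scholes prior is a special case. The SAHARA utility [9] given by $U'(x)=(x+\sqrt{1+x^2})^{-\alpha}$, $\alpha>1$, has polynomial growth at $-\infty$. Hence (1.2) and (3.1) hold, and Theorem 3.2 applies.

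### 3.1 Ramifications

The instability is also visible when finitely many strikes are traded. Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be finite sets with dense union in $\mathbb R$. Define $u^{\mu,m}_\Psi$, $p^{\rm sell}_{\mu,m}$ and $p^{\rm buy}_{\mu,m}$ as above, with each $f_i$ in the span of the calls with strikes in $\mathcal K_m$.

For viable $\mu$ we have $u_\Psi^{\mu,m}\uparrow u^\mu_\Psi$, because calls suffice and a small change of strike changes a call uniformly little. The prices then converge as $m\to\infty$. One might hope to define prices for other $\mu$ by the same limit.

**Theorem 3.5 (Refining the strike grid).** *Let $U$ be separating. There is a dense $G_\delta$ set of $\mu\in\mathfrak M$ for which every $Q\in\mathcal M_\mu$ admits $m_k\to\infty$ with*
$$\lim_kp^{\rm buy}_{\mu,m_k}(\Psi)=\lim_kp^{\rm sell}_{\mu,m_k}(\Psi)=\mathbb E_Q[\Psi]\quad\text{for every claim }\Psi.$$

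**Remark 3.6.** Suppose that a claim depends only on $(S_1,S_2)$ and has a nondegenerate model-free interval for some $\mu$. By mixing, it has one on a dense subset of $\mathfrak M$. That subset is open, since two-marginal martingale transport values on the line are $W_1$-continuous for continuous payoffs of linear growth [1, 17]. For separating $U$, the finite-strike prices of such a claim therefore diverge for generic $\mu$.

Some restriction on the utility is necessary in Theorem 3.2.

**Theorem 3.7 (Bi-exponential utilities).** *Let $U$ be bi-exponential. There is a regular martingale law $Q$, with marginals $\mu$, such that no viable sequence $\mu^n\to\mu$ satisfies (3.5).*

Theorems 2.2, 3.2 and 3.7 together give an exact criterion.

**Corollary 3.8 (Dichotomy).** *Let $U$ be $C^2$, with $\alpha_U$ monotone and $\alpha_U(+\infty)>0$. The following are equivalent.*

1. *For every viable $\mu$ and every $Q\in\mathcal M_\mu$, some viable sequence $\mu^n\to\mu$ satisfies (3.5).*
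2. *$U$ is not bi-exponential.*

**Remark 3.9 (Scope).** Our perturbations are small in $W$; we make no such assertion in total variation. Theorem 3.7 excludes total instability but does not assert continuity of prices. We do not treat utilities that are unbounded above, or priors that violate (3.2). We also leave open the classification of the utilities not covered by Theorems 2.2 and 3.7.

### 3.2 Construction of the Marginals

We first replace a martingale law by a tree together with one remote constant path.

**Lemma 3.10.** *Let $Q\in\mathcal M_\mu$ be carried by $D^N$. Let $\mathcal K\subset D$ be finite, with $\mu_i(\mathcal K)=0$ for all $i$ and $\mu_1((K,\infty))>0$ for all $K\in\mathcal K$. Given $\varepsilon\in(0,1)$, there are a tree with masses $q(n)>0$ and prices $s(n)\in D$, and numbers $\rho\in(0,\varepsilon)$ and $c$, such that:*

1. *$q(o)=1$, each non-leaf has at least two children, and $q$ and $qs$ at a non-leaf equal their sums over its children;*
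2. *on each level $i\ge1$, $s$ is injective and avoids $\mathcal K$, and $c-3$ exceeds every $s(n)$ and every $K\in\mathcal K$;*
3. *writing $s(t):=(s(t_1),\dots,s(t_N))$, the law*
$$\bar Q:=(1-\rho)\sum_{t\text{ branch}}q(t_N)\,\delta_{s(t)}+\rho\,\delta_{(c,\dots,c)}$$
*satisfies $\mathbb E_{\bar Q}[S_1]=s_0$ and $W_1(\bar Q,Q)<\varepsilon$, and has the same call prices at $\mathcal K$ as $Q$.*

*Proof.* Partition $D$ into finitely many intervals, with each point of $\mathcal K$ an endpoint. Let $\mathcal G_i$ record the intervals visited by $S_1,\dots,S_i$. Then
$$Y_i:=\mathbb E_Q[S_i|\mathcal G_i]=\mathbb E_Q[S_N|\mathcal G_i]$$
is a martingale, as close to $S$ in $L^1$ as we wish if the partition is fine enough. Each $Y_i$ lies outside $\mathcal K$ and in the same interval as $S_i$. Calls with strikes in $\mathcal K$ are affine on these intervals, so their prices are preserved. The non-null atoms of the $\mathcal G_i$ form a tree in which siblings have distinct prices.

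Some node of level $1$ lies above $\mathcal K$, and each non-leaf has a child whose price is at least its own. Hence some branch stays above $\mathcal K$. Fix a large $c$. At the root and along this branch, subtract $\rho$ from the mass and $\rho c$ from the product of mass and price. Then divide all masses by $1-\rho$. For small $\rho$, the prices move little and the branch stays above $\mathcal K$. The constant path at $c$ restores the mean and the call prices exactly.

Finally, working from the root, replace every child and its subtree by two copies of half the mass, marked $+$ and $-$. Attach a small number $\beta_n$ to each non-leaf $n$ of the new tree. Add $\pm\beta_n$ to the prices of its children marked $\pm$ and of their descendants. The martingale relations persist. The copies of an old node keep its mean price and remain in its component of $D\setminus\mathcal K$, so the call prices are unchanged. The price difference of two distinct nodes on one level is an affine function of $(\beta_n)$ that does not vanish identically. A generic small choice therefore makes $s$ injective on each level. ∎

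**Proposition 3.11.** *Let $U$ be separating, and let $Q,\mu,\mathcal K$ be as in Lemma 3.10. Let $\Psi_1,\dots,\Psi_k$ be bounded Lipschitz claims, and let $x_j>\mathbb E_Q[\Psi_j]$. Then arbitrarily close to $\mu$ there are marginals $\nu$ of a regular martingale law, with smooth densities and the same call prices at $\mathcal K$, such that*
$$u^\nu_{\Psi_j}(x_j)>u^\nu_0(0),\qquad j\le k.\tag{3.6}$$

*Proof.* Let $R\ge1$ bound all the numbers $2\|\Psi_j\|_\infty$ and all the Lipschitz constants. Fix a small $\varepsilon\in(0,1)$ and apply Lemma 3.10.

**Step 1: smoothing the tree.** For a non-leaf $n$, let $\sigma_n^2>0$ be the variance of the prices of its children $n'$ under the weights $q(n')/q(n)$. Choose $r_0\in(0,\varepsilon]$ so that

- on each level $i\ge1$, the intervals $[s(n)-r_0,s(n)+r_0]$ are disjoint and lie in $D\setminus\mathcal K$;
- $r_0|s(n')-s(n)|\le\sigma_n^2$ whenever $n'$ is a child of $n$.

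Let $\Lambda$ satisfy (3.2) on the $N$-th power of the union of these intervals and $[c-1,c+1]$. Choose $M\ge R/\varepsilon$ with $e^M\ge4^N\Lambda^2|\mathbf T|$, and take $v,a,w$ from Definition 2.1. Write $v(t)=\sum_iv_i(t_i)$.

For $n\in T_i$, $i\ge1$, let $I(n)$ be the closed interval with centre $s(n)$ and half-length $\delta e^{v_i(n)}$. The parameter $\delta>0$ will be fixed later, and is small enough that every half-length is at most $r_0$. Put
$$I(t):=\prod_iI(t_i),\qquad\Omega_0:=\bigcup_{t\in\mathbf T}I(t),\qquad O:=\bigcup_{t\text{ not a branch}}I(t).$$
The box $I(t)$ has volume $(2\delta)^Ne^{v(t)}$.

Fix a smooth even probability density $\kappa\le1$ supported in $[-1,1]$, and let $\kappa_n$ be its affine image on $I(n)$. Define a law $Q^\circ$ as follows. Start at the root, at position $s(o)$. From node $n$ and position $x$, choose the child $n'$ with probability
$$\frac{q(n')}{q(n)}\Big(1+\frac{(x-s(n))(s(n')-s(n))}{\sigma_n^2}\Big),$$
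and draw the next position from $\kappa_{n'}$.

These probabilities sum to one, and the next position has conditional mean $x$. The bracket lies in $[0,2]$ and averages to one over $x$. Hence $Q^\circ(I(t))=q(t_N)$ for each branch $t$, and the $i$-th marginal of $Q^\circ$ is $\sum_{n\in T_i}q(n)\kappa_n$. Conditionally on a branch $t$, the density of $Q^\circ$ is at most $2^N\delta^{-N}e^{-v(t)}$.

**Step 2: a static position that covers $O$.** Let $A:=a(t)$ on $I(t)$. Since $a$ is additive, $A$ is a sum of vanilla payoffs. Its mean $\bar a:=\mathbb E_{Q^\circ}[A]$ does not depend on $\delta$. We claim that, for every bounded Borel $X$ with $\mathbb E_{Q^\circ}[X]\le\bar a$ and every $P\in\mathcal P$,
$$\mathbb E_P[\ell(A+w-Mw1_O);\Omega_0]\le\mathbb E_P[\ell(X);\Omega_0].\tag{3.7}$$

By (2.2) and (2.3), the integrand on the left is at most $e^{-v(t)-M}$ on each $I(t)$. The left side is thus at most $|\mathbf T|\Lambda(2\delta)^Ne^{-M}$.

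For some branch $t$ we have $\mathbb E_{Q^\circ}[X\,|\,I(t)]\le a(t)\le\psi(v(t))$. By the density bounds and Jensen's inequality, the right side is at least
$$\Lambda^{-1}2^{-N}\delta^Ne^{v(t)}\,\ell(\psi(v(t)))=\Lambda^{-1}2^{-N}\delta^N.$$
The choice of $M$ gives (3.7).

**Step 3: the remote component.** To use (3.7), we need the investor to allocate a budget near $\bar a$ to $\Omega_0$. We arrange this by adjusting the remote component.

Let $\zeta_1,\dots,\zeta_N$ be independent with density $\kappa$. For $0<r\le1$, let $\Pi^r$ be the law of $(c+\frac rN\sum_{j\le i}\zeta_j)_{i\le N}$. It is carried by $[c-r,c+r]^N$. For $\delta'\in(0,1)$ and $\tau\in[0,1]$, put
$$\Pi_\tau:=(1-\tau)\Pi^1+\tau\Pi^{\delta'},\qquad Q_\tau:=(1-\rho)Q^\circ+\rho\,\Pi_\tau.$$
This is a regular martingale law. Whatever $\delta,\delta',\tau$ are, its marginals $\nu$ have smooth densities and the required call prices, and $W(\nu,\mu)\le(2N+1)\varepsilon$.

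Let $\Omega_1:=[c-1,c+1]^N$ and $\Omega':=\Omega_0\cup\Omega_1$. Under $\nu$, the prices of the call and the put with strike $c-2$ do not depend on the maturity $i\in\{1,\dots,N\}$. So no martingale with marginals $\nu$ crosses $c-2$ after time $1$. Every $Q'\in\mathcal M_\nu$ is therefore carried by $\Omega'$.

Let $\mathcal X$ consist of the restrictions to $\Omega'$ of the functions
$$\sum_if_i(S_i)+\sum_{i\ge2}H_i(S_1,\dots,S_{i-1})(S_i-S_{i-1}),$$
with $f_i,H_i$ bounded and Borel. The restrictions of an element of $\mathcal X$ to $\Omega_0$ and $\Omega_1$ can be chosen independently. Put $L(X):=\sup_{P}\mathbb E_P[\ell(X);\Omega']$. Then, for every claim $\Psi$,
$$-u^\nu_\Psi(x)=\inf\{L(X-\Psi):X\in\mathcal X,\ \mathbb E_{Q_\tau}[X]\le x\}.\tag{3.8}$$
For "$\ge$", restrict a terminal wealth to $\Omega'$ and use $\ell\ge0$. For "$\le$", take a feasible $X$ and $Q'\in\mathcal M_\nu$, so that $\mathbb E_{Q'}[X]=\mathbb E_{Q_\tau}[X]\le x$. Young's inequality on $\Omega'$ and $V(0)=0$ give
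$$-L(X-\Psi)\le J(\lambda Q')+\lambda x-\lambda\mathbb E_{Q'}[\Psi].$$
Now apply (3.3).

**Step 4: choosing $\delta,\delta',\tau$.** Define
$$F_\tau(y,z):=\inf\{L(X):X\in\mathcal X,\ \mathbb E_{Q^\circ}[X]\le y,\ \mathbb E_{\Pi_\tau}[X]\le z\}.$$
This is finite and convex in $(y,z)$, hence continuous in $(y,z)$.

It is also continuous in $\tau\in[0,1]$. Upper semicontinuity follows from continuity in $z$, because a strict constraint $\mathbb E_{\Pi_\tau}[X]<z$ persists for nearby parameters. For lower semicontinuity, we may restrict to $X$ with $L(X)\le\ell(y)+\ell(z)$. By (3.2) and Jensen's inequality, such $X$ have expectation at least $-C$ under both $\Pi^1$ and $\Pi^{\delta'}$, for a constant $C$ independent of $\tau$. Given $\eta\in(0,1)$, every $\tau'$ near $\tau$ satisfies $\Pi_{\tau'}=(1-\eta)\Pi_\tau+\eta\Pi_{\tau''}$ for some $\tau''\in[0,1]$. Hence
$$F_{\tau'}(y,z)\ge F_\tau\Big(y,\frac{z+\eta C}{1-\eta}\Big),$$
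and we let $\eta\downarrow0$.

Put $y^*:=-(1-\rho)y/\rho$ and $G_\tau(y):=F_\tau(y,y^*)$. The function $G_\tau$ is convex, and $\inf_yG_\tau(y)=-u_0^\nu(0)$ by (3.8). Consider also the losses of the two components separately:
$$L_0(y):=\inf_{\mathbb E_{Q^\circ}[X]\le y}\ \sup_P\mathbb E_P[\ell(X);\Omega_0],\qquad L_1(z):=\inf_{\mathbb E_{\Pi^1}[X]\le z}\ \sup_P\mathbb E_P[\ell(X);\Omega_1],$$
with $X\in\mathcal X$. Each is convex and lies between two positive multiples of $\ell$, so each is strictly decreasing. The function $L_1$ depends on neither $\delta$ nor $\delta'$, and $L_0$ and $G_0$ do not depend on $\delta'$. We have
$$L_1(y^*)\le G_0(y)\le L_1(y^*)+\ell(y)\,\Lambda\,\mathrm{Leb}(\Omega_0),$$
$$L_0(y)\le G_1(y)\le L_0(y)+\ell(y^*)\,\Lambda\,(2\delta')^N.$$
For the first upper bound, take $X=y$ on $\Omega_0$. For the second, take $X=y^*+b\sum_i1_{\{|S_i-c|>\delta'\}}$ on $\Omega_1$ and let $b\to\infty$.

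Now choose $\delta$ so small that $G_0(\bar a-1)<G_0(\bar a)$. Then choose $\delta'$ so small that $G_1(\bar a-1)>G_1(\bar a)$. By continuity, some $\tau$ satisfies $G_\tau(\bar a-1)=G_\tau(\bar a)$. Fix it. The convex function $G_\tau$ then attains its minimum at some $y\in[\bar a-1,\bar a]$.

**Step 5: hedging the claims.** Given $\eta>0$, choose $X\in\mathcal X$ with
$$\mathbb E_{Q^\circ}[X]=y,\qquad\mathbb E_{\Pi_\tau}[X]\le y^*,\qquad L(X)\le-u_0^\nu(0)+\eta.$$
Equality in the first condition is obtained by adding a nonnegative constant on $\Omega_0$. Put $\theta:=R/(Mw)\le1$. Let $X':=(1-\theta)X+\theta(A+w)$ on $\Omega_0$, and $X':=X$ on $\Omega_1$. On $\Omega_0$,
$$X'-R1_O=(1-\theta)X+\theta(A+w-Mw1_O).$$
Convexity and (3.7) give $L(X'-R1_O)\le L(X)$. The cost satisfies
$$\mathbb E_{Q_\tau}[X']\le\theta(\bar a+w-y)\le2\theta w\le2\varepsilon.$$

Let $B_j$ be the function of $S_N$ that equals $\Psi_j(s(t))+RN\varepsilon$ on $I(t_N)$ for each branch $t$, and $R/2$ on $[c-1,c+1]$. Then $\Psi_j\le B_j+R1_O$ on $\Omega'$, so $L(X'+B_j-\Psi_j)\le L(X)$. Moreover,
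$$\mathbb E_{Q_\tau}[X'+B_j]\le2\varepsilon+\mathbb E_{\bar Q}[\Psi_j]+R\rho+RN\varepsilon\le\mathbb E_Q[\Psi_j]+(N+4)R\varepsilon.$$
Applying (3.8) and letting $\eta\downarrow0$, we get
$$u^\nu_{\Psi_j}\big(\mathbb E_Q[\Psi_j]+(N+4)R\varepsilon\big)\ge u_0^\nu(0).$$
Since $u^\nu_{\Psi_j}$ is strictly increasing, (3.6) follows if $\varepsilon$ was chosen small enough. ∎

### 3.3 Proofs of Theorems 3.2 and 3.5

Fix compactly supported Lipschitz functions $\Psi_1,\Psi_2,\dots$ that are uniformly dense in $C_c(\mathbb R^N)$.

*Proof of Theorem 3.2.* Fix $n$ and put $x_j:=\mathbb E_Q[\Psi_j]+1/n$ for $j\le n$. Since $\mu$ is viable, Proposition 3.11 applies. It gives $\nu$ satisfying (3.6), with $W(\nu,\mu)<1/n$.

Let $\lambda\hat Q$ attain $u^\nu_0(0)$ in (3.3). Take $\lambda_0>0$ and $Q_0\in\mathcal M_\mu$ with $J(\lambda_0Q_0)<\infty$. For $r\in(0,1)$, the measure $(1-r)\lambda\hat Q+r\lambda_0Q_0$ is a positive multiple of a martingale law with marginals $\mu':=(1-\eta)\nu+\eta\mu$, where $\eta\downarrow0$ as $r\downarrow0$. By convexity of $J$, the family $\mu'$ is viable and
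$$u_0^{\mu'}(0)\le(1-r)u_0^\nu(0)+rJ(\lambda_0Q_0).$$
The left side of (3.6) is lower semicontinuous in the marginals. Hence (3.6) persists at $\mu'$ for small $r$. Call such a family $\mu^n$. Then $\mu^n\to\mu$, the call prices at $\mathcal K$ are unchanged, and
$$\limsup_np^{\rm sell}_{\mu^n}(\Psi_j)\le\mathbb E_Q[\Psi_j]\quad\text{for every }j.\tag{3.9}$$

Let $\Psi$ be any claim and let $\varepsilon>0$. Cut $\Psi$ off outside a large cube. By linear growth, we find $j$ and a payoff
$$Z=C\sum_i\big((S_i-K)^++(K'-S_i)^+\big)$$
such that $|\Psi-\Psi_j|\le\varepsilon+Z$ and $\mathbb E_Q[Z]\le\varepsilon$. The strikes may be chosen in any dense subset of $\mathbb R$. The seller's price is monotone, and adding $\varepsilon+Z$ to a claim adds its market price, which tends to $\varepsilon+\mathbb E_Q[Z]$. So (3.9) extends to $\Psi$. Applying it also to $-\Psi$ and using $p^{\rm buy}\le p^{\rm sell}$ gives (3.5). ∎

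*Proof of Theorem 3.5.* For $k\ge1$ and $x\in\mathbb Q^k$, let $\mathfrak A_x$ be the set of $\mu$ such that some $Q\in\mathcal M_\mu$ has $\mathbb E_Q[\Psi_j]<x_j$ for all $j\le k$. Let $\mathfrak G_x$ be the interior of the set of $\mu$ such that, for some $m\ge k$,
$$u^{\mu,m}_{\Psi_j}(x_j)>u_0^{\mu,m}(0),\qquad j\le k.\tag{3.10}$$
We first show that $\mathfrak A_x\subset\overline{\mathfrak G_x}$.

Replacing $S$ by $(1-\eta)S+\eta s_0$ with small $\eta>0$ makes any martingale law on $\overline D^N$ carried by $D^N$. So Proposition 3.11, with $\mathcal K=\emptyset$, shows that marginals of regular laws are dense in $\mathfrak M$. It also shows that each point of $\mathfrak A_x$ is a limit of viable $\nu$ satisfying (3.6). It suffices to prove that each such $\nu$ lies in $\overline{\mathfrak G_x}$.

Let $\lambda\hat Q$ attain $u_0^\nu(0)$. Choose $b$ with
$$J(\lambda\hat Q)<b<\min_{j\le k}u^\nu_{\Psi_j}(x_j).$$
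For some $m\ge k$, the inequalities $u^{\mu',m}_{\Psi_j}(x_j)>b$, $j\le k$, hold at $\mu'=\nu$. By lower semicontinuity they hold on a neighbourhood of $\nu$.

Let $\mathcal C(\mu')$ be the vector of call prices of $\mu'$ at all maturities and all strikes in $\mathcal K_m$. By density, there are regular laws $Q_1,\dots,Q_d$ whose price vectors span the affine hull of $\mathcal C(\mathfrak M)$. Let $\Sigma$ be the relative interior of the convex hull of these vectors, and let $\bar\nu$ be the average of the marginals of the $Q_l$. For $\eta\in(0,1)$, the set
$$\{\mu'\in\mathfrak M:\mathcal C(\mu')\in(1-\eta)\mathcal C(\nu)+\eta\Sigma\}$$
is an open neighbourhood of $(1-\eta)\nu+\eta\bar\nu$. For each $\mu'$ in it, there is a convex combination $Q'$ of the $Q_l$ such that $(1-\eta)\hat Q+\eta Q'$ prices the listed calls as $\mu'$ does. Young's inequality and convexity yield
$$u_0^{\mu',m}(0)\le(1-\eta)J(\lambda\hat Q)+\eta\max_lJ(\lambda Q_l),$$
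which is less than $b$ for small $\eta$. Thus $(1-\eta)\nu+\eta\bar\nu\in\mathfrak G_x$ for all small $\eta$, as required.

The boundaries of the open sets $\mathfrak G_x$ form a countable family of closed nowhere dense sets. Let $\mu$ lie outside their union, and let $Q\in\mathcal M_\mu$. For each $k$, choose $x\in\mathbb Q^k$ with $0<x_j-\mathbb E_Q[\Psi_j]<1/k$. Then $\mu\in\mathfrak G_x$, so (3.10) holds for some $m_k\ge k$. The last paragraph of the preceding proof now gives
$$\limsup_kp^{\rm sell}_{\mu,m_k}(\Psi)\le\mathbb E_Q[\Psi]\quad\text{for every claim }\Psi.$$

It remains to check that $p^{\rm buy}_{\mu,m_k}\le p^{\rm sell}_{\mu,m_k}$. Drop the superscripts. By (3.10), $u_0(0)<0=u_0(+\infty)$, so concavity gives $u_0(z)<u_0(0)$ for $z<0$. If $u_\Psi(z)$ and $u_{-\Psi}(z')$ are both at least $u_0(0)$, averaging strategies gives $u_0((z+z')/2)\ge u_0(0)$. Hence $z+z'\ge0$. ∎

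### 3.4 Proof of Theorem 3.7

**Step 1: the law $Q$.** Write a path as $(x,y)\in\mathbb R^{N-1}\times\mathbb R$. Choose $d>0$ with $[s_0-6d,s_0+6d]\subset D$, and put $\eta:=d/100$. Start from the walk $s_0+\frac\eta N\sum_{j\le i}\zeta_j$, with $\zeta_j$ as in Section 3.2. Choose disjoint open sets $A_1,\dots,A_5\subset(s_0-\eta,s_0+\eta)^{N-1}$, each containing $x$ with probability $1/5$. On $\{x\in A_k\}$, add $\pm kd$ to the last coordinate, with an independent fair sign.

The resulting law $Q$ is regular. It is carried by the open set
$$\Gamma:=\bigcup_{k=1}^5A_k\times(B_k^+\cup B_k^-),\qquad B_k^\pm:=(s_0\pm kd-\eta,\ s_0\pm kd+\eta).$$

Suppose that viable $\mu^n\to\mu$ satisfy (3.5). Let $\lambda_n\hat Q_n$ attain $u_0^{\mu^n}(0)$. Any sequence $Q_n'\in\mathcal M_{\mu^n}$ with
$$J(\lambda_nQ'_n)\le J(\lambda_n\hat Q_n)+C\lambda_n\tag{3.11}$$
must converge weakly to $Q$. Indeed, for bounded continuous $\Psi$ and all $r\in\mathbb R$, (3.4) gives
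$$r\,\mathbb E_{Q'_n}[\Psi]-C\le p^{\rm sell}_{\mu^n}(r\Psi)\longrightarrow r\,\mathbb E_Q[\Psi].$$
In particular $\hat Q_n\to Q$. We will reach a contradiction by constructing $Q'_n$ that satisfy (3.11) and put a fixed positive mass on the closed $Q$-null set $\Gamma^c$.

We take $n$ large and drop it from the notation. Constants $C$ do not depend on $n$. Choose $P\in\mathcal P$ with $J(\lambda\hat Q|P)\le J(\lambda\hat Q)+\lambda$, and put $Z:=\lambda\,d\hat Q/dP$.

**Step 2: the divergence up to a bounded error.** Let $\chi(s):=\min(s/\alpha_1,s/\alpha_2)$, which is increasing and Lipschitz. By (2.1),
$$e^{-s}V(e^s)=-\inf_{r\in\mathbb R}\big(\psi(r-s)+e^{-r}\big)=\chi(s)+O(1).$$
For a finite measure $\pi\ll P$, put
$$\Phi(\pi):=\int\chi\Big(\log\Big(\lambda\frac{d\pi}{dP}\Big)\Big)\,d\pi.$$
For probability measures $\pi$, we then have $J(\lambda\pi|P)/\lambda=\Phi(\pi)+O(1)$. In particular $\log Z\in L^1(\hat Q)$. To obtain (3.11), it suffices to show that $\Phi(Q')\le\Phi(\hat Q)+C$.

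Define the *colour* of a path with $Z>0$ as the least $j\in\{1,2\}$ for which $\chi(\log Z)=\alpha_j^{-1}\log Z$.

**Step 3: an exchange within colours.** Weak convergence and uniform integrability give
$$\mathbb E_{\hat Q}\big[(d+|S_N-S_{N-1}|)1_{\Gamma^c}\big]\to0.$$
So, for each $k$, the conditional expectation of this variable given $x$ is at most $\eta$ on a subset of $A_k$ of probability at least $1/10$. For such $x$, the conditional probabilities of $B_k^+$ and $B_k^-$ sum to at least $0.99$. By the martingale property they differ by at most $0.03$. Both therefore exceed $1/3$.

For each such $x$ there are colours $j_+,j_-$ for which the two events $\{y\in B_k^\pm,\ \text{colour}=j_\pm\}$ have conditional probability at least $1/6$. There are four possible pairs $(j_+,j_-)$ and five values of $k$. Hence, for some $k<k'$, a single pair works on subsets of $A_k$ and of $A_{k'}$ that each have probability at least $1/40$.

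Let $m,m'$ be the laws of $x$ conditioned on these two subsets. For $x$ in either subset, let $K_x^\pm$ be the conditional law of $y$ given $x$ and the corresponding event. The four measures $m(dx)K_x^\pm(dy)$ and $m'(dx)K_x^\pm(dy)$ are mutually singular, and each is at most $240\,\hat Q$.

For $x$ in the first subset and $x'$ in the second, put
$$\Delta_\pm:=\pm\Big(\int y\,dK_{x'}^\pm-\int y\,dK_x^\pm\Big)\in\Big[\frac d2,5d\Big],\qquad\theta_\pm:=\frac{\Delta_\mp}{1200\,d}\in\Big[\frac1{2400},\frac1{240}\Big].$$
Define
$$\pi_\pm:=\iint\theta_\pm\,(\delta_x\otimes K_x^\pm+\delta_{x'}\otimes K_{x'}^\pm)\,m(dx)\,m'(dx'),$$
$$\pi'_\pm:=\iint\theta_\pm\,(\delta_x\otimes K_{x'}^\pm+\delta_{x'}\otimes K_x^\pm)\,m(dx)\,m'(dx').$$
Then $\pi_0:=\hat Q-\pi_+-\pi_-\ge0$. Set $Q':=\pi_0+\pi'_++\pi'_-$.

The measures $\pi_\pm$ and $\pi'_\pm$ have the same $x$-marginal and the same $y$-marginal. Since $\theta_+\Delta_+=\theta_-\Delta_-$, the conditional mean of $y$ given $x$ is unchanged. Thus $Q'\in\mathcal M_{\mu^n}$, and
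$$Q'(\Gamma^c)\ge Q'(A_k\times B_{k'}^+)\ge1/2400.$$

**Step 4: the cost of the exchange.** By the bounds on $\theta_\pm$, the measure $\pi'_\pm$ is at most a constant times the product of its two marginals. These are also the marginals of $\pi_\pm$. Both measures live in a fixed compact subset of $D^N$. Subadditivity of differential entropy, together with (3.2), therefore gives
$$\int\log\Big(\lambda\frac{d\pi'_\pm}{dP}\Big)d\pi'_\pm\le\int\log\Big(\lambda\frac{d\pi_\pm}{dP}\Big)d\pi_\pm+C\le\int\log Z\,d\pi_\pm+C.$$
Now $\chi(s)\le s/\alpha_{j_\pm}$ for all $s$, and $\pi_\pm$ is carried by paths of colour $j_\pm$. Hence
$$\Phi(\pi'_\pm)\le\int\chi(\log Z)\,d\pi_\pm+C.$$
Monotonicity of $\chi$ gives $\Phi(\pi_0)\le\int\chi(\log Z)\,d\pi_0$.

Finally, if $z=z_1+z_2+z_3$ with $z_i\ge0$, then $\sum_iz_i\log(z/z_i)\le z\log3$. Since $\chi$ is Lipschitz, it follows that
$$\Phi(Q')\le\Phi(\pi_0)+\Phi(\pi'_+)+\Phi(\pi'_-)+C\le\Phi(\hat Q)+3C.$$
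So (3.11) holds although $Q_n'(\Gamma^c)\ge1/2400$, a contradiction. ∎

## References

[1] J. Backhoff-Veraguas and G. Pammer. Stability of martingale optimal transport and weak optimal transport. *Ann. Appl. Probab.* 32 (2022).

[2] D. Bartl. Exponential utility maximization under model uncertainty for unbounded endowments. *Ann. Appl. Probab.* 29 (2019).

[3] E. Bayraktar, S. Eckstein and X. Zhang. Stability and sample complexity of divergence regularized optimal transport. arXiv:2212.00367.

[4] M. Beiglböck, M. Hasenbichler and G. Pammer. Bass martingales need not stretch. arXiv:2611.06758.

[5] M. Beiglböck, P. Henry-Labordère and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17 (2013).

[6] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44 (2016).

[7] M. Beiglböck and D. Lacker. Denseness of adapted processes among causal couplings. arXiv:1805.03185.

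[8] M. Brückerhoff and N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. *Electron. Commun. Probab.* 27 (2022).

[9] A. Chen, A. Pelsser and M. Vellekoop. Modeling non-monotone risk aversion using SAHARA utility functions. *J. Econom. Theory* 146 (2011).

[10] P. Ghosal, M. Nutz and E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.* 283 (2022).

[11] K. Larsen and G. Žitković. Stability of utility-maximization in incomplete markets. *Stochastic Process. Appl.* 117 (2007).

[12] M. Nutz, J. Wiesel and L. Zhao. Martingale Schrödinger bridges and optimal semistatic portfolios. *Finance Stoch.* 27 (2023).

[13] K. Owari. Semistatic robust utility indifference valuation and robust integral functionals. arXiv:2402.18872.

[14] S. Robertson. Pricing for large positions in contingent claims. arXiv:1202.4007.

[15] P. Siorpaes. Optimal investment and price dependence in a semi-static market. *Finance Stoch.* 19 (2015).

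[16] K. Weston. Stability of utility maximization in nonequivalent markets. *Finance Stoch.* 20 (2016).

[17] J. Wiesel. Continuity of the martingale optimal transport problem on the real line. *Ann. Appl. Probab.* 33 (2023).
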